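\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Concave Polynomial Robust Constraints]
{Concave Polynomial Robust Constraints without Semidefinite Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether concavity can replace SOS-concavity in distributionally
robust optimization (DRO) with polynomial robust constraints.
For one random variable on an interval with prescribed moments,
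SOS-concave constraints are known to have exact semidefinite representations.
We prove that concave ones need not have any.
For every interior moment vector of sufficiently high order, we construct
a concave quartic robust constraint whose feasible set is not a
spectrahedral shadow, nor a limit of shadows of bounded size.
Any finitely many of the distributions do give a shadow.
The same holds for small boxes of moments, and the degree four is the least possible.
\end{abstract}

\maketitle

\section{Introduction}

In distributionally robust optimization (DRO), a decision $x\in\re^n$ must be
acceptable for a whole family of distributions of a random vector $\xi\in\re^p$.
We consider the problem
\begin{equation}\label{eq:DRO}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & \inf\limits_{\mu\in\mc{M}}\E_{\mu}[h(x,\xi)]\ge 0,
\end{array}\right.
\end{equation}
where $f$ and $h$ are polynomials. The ambiguity set is
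\begin{equation}\label{eq:M}
\mc{M} \,\coloneqq\, \big\{\mu:\ \mathrm{supp}(\mu)\subseteq S,\ \E_\mu([\xi]_k)\in Y\big\}.
\end{equation}
Here $[\xi]_k$ lists the monomials of degree at most $k$, and $y_0=1$ for all $y\in Y$.
The degree $d$ of $h$ in $\xi$ may exceed $k$, in which case the higher moments are unconstrained.
To isolate the effect of the robust constraint, we let $X$ be the unit ball.
The feasible set is then
\begin{equation}\label{eq:F}
\mc{F}(h,\mc{M}) \,\coloneqq\,
\big\{x\in\re^n:\ \|x\|\le 1,\ \E_\mu[h(x,\xi)]\ge0\ \ \forall \mu\in\mc{M}\big\}.
\end{equation}

Nie and Zhong \cite{NZ} proved that a moment relaxation describes this set exactly
if $\E_\mu[h(x,\xi)]$ is SOS-concave in $x$ for every $\mu\in\mc{M}$.
Constraints that are linear in $x$ were treated in \cite{NYZZ},
and robust SOS-convex programs in \cite{JLV}.
The relaxation involves the cone of moments of $\mc{M}$.
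When $S$ is an interval and $Y$ is a point or a box, this cone is given by Hankel matrices
and linear inequalities, so the relaxation is a single semidefinite program.
This suggests the following question.

\begin{quote}
Suppose $S$ is an interval, $Y$ is a point or a box, and $\E_\mu[h(x,\xi)]$
is merely concave in $x$ for every $\mu\in\mc{M}$.
Is $\mc{F}(h,\mc{M})$ still given by some semidefinite program, perhaps a much larger one?
\end{quote}

There are reasons to expect a positive answer.
Without uncertainty, Helton and Nie \cite{HN09,HN10} showed that positive curvature
can replace SOS-concavity, and Scheiderer \cite{Sch25} showed that second-order cones
then suffice for smooth bodies.
Nie \cite{NiePMI} gave semidefinite representations for polynomial matrix inequalities
that are SOS-concave or strictly concave.
On the other hand, some convex semialgebraic sets have no semidefinite representation.
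Known examples include multivariate moment cones \cite{Sch18}, separable states \cite{Faw},
copositive cones \cite{BKT} and certain hyperbolicity cones \cite{OAI}.
The first of these already makes \eqref{eq:F} non-representable for some multivariate $\xi$
and linear $h$. These results do not decide the question above,
where the moment cone is semidefinite representable.
To the best of our knowledge, it has not been studied before.

\subsection*{Contributions}

We show that the answer is negative. No special choice of the moments is needed for this.

\begin{itemize}
\item Let $S=[0,1]$ and let $k$ exceed an absolute constant.
Let $Y$ be any nonempty compact semialgebraic set in the interior of the moment cone,
for instance a single point.
We construct $h$, quartic in $x$, such that every $\E_\mu[h(x,\xi)]$ is concave on $\re^n$
but $\mc{F}(h,\mc{M})$ has no semidefinite representation.
Every finite subset of $\mc{M}$ gives a representable set (Theorem~\ref{thm:main}).

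\item The set is not even a limit of sets with representations of bounded size.
Hence, in contrast to \cite{NZ}, the size needed for strongly concave robust constraints
cannot be bounded in terms of the degrees and the number of variables (Corollary~\ref{cor:size}).

\item For multivariate $\xi$, the same failure occurs when $h$ is concave in $x$ for each $\xi$
and is either separable or quadratic in $\xi$.
In particular, a concave quartic matrix inequality need not be semidefinite representable
(Theorem~\ref{thm:multi}).
\end{itemize}

The idea is as follows. A distribution with $k$ prescribed moments can have $k+1$ atoms
that move independently. We use their displacements to translate a convex quartic
that is not a sum of squares, and then apply a variant of Scheiderer's obstruction \cite{Sch18}.
Two difficulties arise. First, an expectation is additive over the atoms, while a translated
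quartic contains products of different displacements.
We cancel these products with auxiliary decision variables.
Second, the weights of the atoms change as the atoms move, which destroys concavity.
We repair this with a cubic correction.

Section~\ref{sc:pre} collects the facts that we need about semidefinite representations.
Section~\ref{sc:obs} gives the obstruction, and Section~\ref{sc:fam} constructs the convex quartics.
The main results are proved in Section~\ref{sc:main}.
Section~\ref{sc:con} discusses what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$. The vector of all ones is $e$, the $i$th unit vector is $e_i$,
and $u\circ u'$ is the entrywise product.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix,
and $\|\cdot\|_F$ is the Frobenius norm.
A polynomial is SOS if it is a sum of squares of polynomials.
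It is SOS-concave if its negated Hessian equals $LL^T$ for a matrix polynomial $L$.
The cone generated by $\{[\xi]_k:\xi\in S\}$ is denoted by $\mathscr{R}_k(S)$.
For $g=\sum_j g_j\xi^j$ we put $\langle g,y\rangle=\sum_j g_jy_j$.
The Bregman divergence of a polynomial $f$ is
\[
D_f(w,w') \,\coloneqq\, f(w)-f(w')-\nabla f(w')^T(w-w').
\]
It is linear in $f$ and vanishes when $f$ is affine.

A set $\mc{C}\subseteq\re^n$ is a \emph{spectrahedral shadow of size $r$} if
\begin{equation}\label{eq:shadow}
\mc{C}=\{\Pi(A):\ A\in\mc{A},\ A\succeq0\},
\end{equation}
where $\mc{A}$ is an affine space of symmetric $r\times r$ matrices and $\Pi$ is an affine map.
Such a set is also called a shadow, or semidefinite representable.
Finite intersections, affine images and preimages, conic hulls and dual cones
of shadows are shadows \cite{NP}.

If $\mc{C}\neq\emptyset$, we may assume that $\mc{A}$ contains a positive definite matrix.
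Indeed, one can restrict to the smallest face of the psd cone containing the feasible matrices
and append an identity block. This keeps the size $r$.
By semidefinite duality, for each affine function $\varphi\ge0$ on $\mc{C}$
there then exist $B\succeq0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:cert}
\varphi(\Pi(A))=\tr(AB)+\beta\qquad \forall A\in\mc{A}.
\end{equation}
This is the factorization argument of \cite{GPT}.

We also use the following theorem of Helton and Nie \cite[Section~3]{HN09}.
Let $\mc{C}=\{x: g_1(x)\ge0,\ldots,g_l(x)\ge0\}$ be compact and convex with nonempty interior.
Suppose that each polynomial $g_i$ either is SOS-concave or satisfies the following:
at each of its zeros in $\mc{C}$, the gradient is nonzero and the Hessian is negative definite
on the tangent hyperplane. Then $\mc{C}$ is a shadow.

\section{An obstruction to semidefinite representations}\label{sc:obs}

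\subsection{A quartic that is not SOS}

We need a cubic form that is small, but whose smallness has no SOS certificate of degree four.
The moment construction below is a version of the one of Hopkins, Shi and Steurer \cite{HSS}.
We include a proof because we also need to control $\sum_i\tau_i^4$.
For a symmetric trilinear form $T$, we abbreviate $T(\tau,\tau,\tau)$ to $T(\tau)$.

\begin{lemma}\label{lem:cubic}
There is $m_0$ such that, for every $m\ge m_0$, some symmetric trilinear form $T$ on $\re^m$
satisfies $|T(u,u',u'')|\le\frac16\|u\|\|u'\|\|u''\|$ and makes
\begin{equation}\label{eq:P}
P(\tau)\,\coloneqq\,2\|\tau\|^2+T(\tau)+2m\sum_{i=1}^m\tau_i^4
\end{equation}
a polynomial that is not SOS.
\end{lemma}

\begin{proof}
Fix three disjoint subsets of $[m]$, each of size $N=\lfloor m/3\rfloor$.
Let $(\sigma_{ijl})$ be a random symmetric array.
It has an independent uniform sign for each unordered triple that meets all three subsets,
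and it is zero elsewhere.
Let $\|\sigma\|$ be the maximum of its trilinear form on unit vectors,
and let $\sigma_l$ be the matrix $(\sigma_{ijl})_{i,j}$. Put
\[
B_{ij,gh}=\sum_l\big(\sigma_{ijl}\sigma_{ghl}-\E[\sigma_{ijl}\sigma_{ghl}]\big),\qquad
Z=\sum_l\big(\sigma_l\otimes\sigma_l-\E[\sigma_l\otimes\sigma_l]\big).
\]

For fixed unit vectors, the trilinear form is a combination of independent signs
whose squared coefficients sum to at most $6$.
Hoeffding's inequality and a union bound over $\frac16$-nets of the sphere give
$\E\|\sigma\|=O(\sqrt m)$. In the same way, $\E\|\sigma_l\|^4=O(m^2)$.
As $l$ runs through one of the three subsets, the matrices $\sigma_l$ are independent.
For fixed symmetric $r\times r$ matrices $A_l$ and independent signs, it holds that
$\E\|\sum_l\pm A_l\|\le(2\log(2r)\sum_l\|A_l\|^2)^{1/2}$ \cite[Theorem~4.1.1]{Tro}.
Symmetrizing on each subset, we get $\E\|Z\|=O(m^{3/2}\sqrt{\log m})$.
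By Markov's inequality, we can fix an outcome with
\[
\|\sigma\|=O(\sqrt m),\qquad \|Z\|=O(m^{3/2}\sqrt{\log m}).
\]

Let $\kappa=m^{-4/5}$. Define a linear functional $\Lambda$ on polynomials of degree at most four
by modifying the standard Gaussian moments: add $-\kappa\sigma_{ijl}$ to the moment of
$\tau_i\tau_j\tau_l$, and add $\kappa^2(B_{ij,gh}+B_{ig,jh}+B_{ih,jg})$ to the moment of
$\tau_i\tau_j\tau_g\tau_h$.
Every quadratic polynomial can be written as
$q=\gamma_0+\gamma^T\tau+\tau^TW\tau-\tr W$ with $W$ symmetric.
Let $\sigma(W)$ be the vector with entries $\tr(\sigma_lW)$. Then
\begin{align*}
\Lambda(q^2)={}&\gamma_0^2+\|\gamma\|^2+2\|W\|_F^2-2\kappa\,\gamma^T\sigma(W)\\
&+\kappa^2\Big(\|\sigma(W)\|^2-\E\|\sigma(W)\|^2+2\,\mathit{vec}(W)^TZ\,\mathit{vec}(W)\Big).
\end{align*}
Since $\E\|\sigma(W)\|^2\le2m\|W\|_F^2$, for large $m$ we have
\[
\Lambda(q^2)\ \ge\ \|\gamma-\kappa\sigma(W)\|^2+2\big(1-\kappa^2m-\kappa^2\|Z\|\big)\|W\|_F^2\ \ge\ 0 .
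\]
Take $T=\sigma/(6\|\sigma\|)$. Then $\Lambda(T(\tau))=-\kappa N^3/\|\sigma\|$.
Also $\Lambda(\tau_i^2)=1$, and $\Lambda(\tau_i^4)=3$ because $\sigma_{iil}=0$. Therefore
\[
\Lambda\big(P(\tau/\sqrt m)\big)=8-\frac{\kappa N^3}{m^{3/2}\|\sigma\|}\le 8-c\,m^{1/5}
\]
for an absolute constant $c>0$. This is negative for large $m$, so $P$ is not SOS.
\end{proof}

From now on, $m\ge m_0$, $T$ and $P$ are fixed, and constants may depend on them.

\subsection{Limits of semidefinite certificates}

Scheiderer \cite{Sch18} observed that a uniform SOS certificate by semialgebraic functions
becomes a polynomial one when it is expanded at a generic point; see also \cite{Faw}.
We need a version in which the functions depend on the scale.

\begin{lemma}\label{lem:limit}
Let $\psi_1,\ldots,\psi_l$ be semialgebraic functions on $(-1,1)^m\times(0,1)$.
There is $\bar u\in(-1,1)^m$ with the following property.
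For each small $\eps>0$, let $g_\eps(\tau)$ be a sum of squares of linear combinations of
the functions $\tau\mapsto\psi_j(\bar u+\eps\tau,\eps)$.
If $g_\eps$ converges uniformly on the unit ball to a polynomial as $\eps\to0$,
then this polynomial is SOS.
\end{lemma}

\begin{proof}
There is a nonzero polynomial $\Delta(u,\eps)$ such that, off its zeros,
each $\psi_j$ is a continuous root of a polynomial equation whose leading coefficient
and discriminant divide $\Delta$.
Write $\Delta=\eps^i\Delta_0$ with $\Delta_0(\cdot,0)\not\equiv0$,
and choose $\bar u$ with $\Delta_0(\bar u,0)\ne0$.
In a complex neighborhood of $(\bar u,0)$, these roots can branch or have poles only along $\eps=0$.
So there are integers $q,N\ge1$ such that each $\eta^N\psi_j(u,\eta^q)$
extends analytically to a neighborhood of $(\bar u,0)$.

It follows that $\psi_j(\bar u+\eta^q\tau,\eta^q)$ is a Laurent series in $\eta$ whose
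coefficients are polynomials in $\tau$. It converges uniformly for $\|\tau\|\le1$ and small $\eta>0$.
Such series form a vector space over the field of real convergent Laurent series in $\eta$.
The pairing $\int_{\|\tau\|\le1}\chi\chi'\,\mathrm{d}\tau$ takes values in this field,
and it is nonzero when $\chi=\chi'\ne0$.
Apply the Gram--Schmidt process to our series, discard the zero vectors,
and multiply the others by suitable powers of $\eta$.
This gives a vector $\chi(\tau,\eta)$ of power series with the same span,
such that the entries of $\chi(\tau,0)$ are nonzero orthogonal polynomials.

For small $\eps=\eta^q$ we can write $g_\eps=\chi^TW_\eps\chi$ with $W_\eps\succeq0$.
The integrals of $g_\eps$ over the unit ball are bounded,
and $\int\chi\chi^T\mathrm{d}\tau$ tends to a positive definite matrix.
Hence the matrices $W_\eps$ are bounded.
If $W$ is an accumulation point, the limit of $g_\eps$ is $\chi(\tau,0)^TW\chi(\tau,0)$, which is SOS.
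\end{proof}

We now apply this to families of convex constraints.
Let $w=(u,z,s)\in\re^m\times\re^m\times\re$, and denote
\[
w(u,\lambda)\,\coloneqq\,(u,\ u\circ u,\ \lambda).
\]
Given polynomials $f_0,\ldots,f_l$ in $w$ that vanish at the origin, put
$f_\theta=f_0+\sum_{j}\theta_jf_j$ for $\theta\in\re^l$.
For a semialgebraic set $\Theta\subseteq\re^l$, put
\begin{equation}\label{eq:FTheta}
\mc{F}_\Theta\,\coloneqq\,\Big\{x=(w,v):\ \|x\|\le1,\ \
v_0+\sum_{j=1}^l\theta_jv_j\ge f_\theta(w)\ \ \forall\theta\in\Theta\Big\}.
\end{equation}

\begin{prop}\label{prop:obs}
Assume $f_\theta$ is convex for every $\theta\in\Theta$.
Suppose there is a bounded map $a\mapsto\theta(a)\in\Theta$, defined near $0\in\re^m$, such that
\begin{equation}\label{eq:model}
D_{f_{\theta(a)}}\big(w(u,\lambda),w(a,\lambda)\big)
=\lambda^4P\Big(\frac{u-a}{\lambda}\Big)+O\big(\|a\|^3\|u-a\|^2\big)
\end{equation}
for small $a$, $u$ and $\lambda>0$.
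Then $\mc{F}_\Theta$ is not a Hausdorff limit of shadows of bounded size.
In particular, it is not a shadow.
\end{prop}

\begin{proof}
Suppose it is a limit of shadows of size $r$.
For each $\eps\in(0,1)$, take such a shadow $\mc{C}_\eps$ at Hausdorff distance less than
$\eps^{21}$ from $\mc{F}_\Theta$. Let it be given by $(\mc{A}_\eps,\Pi_\eps)$ as in \eqref{eq:shadow},
where $\mc{A}_\eps$ contains a positive definite matrix.
These are first-order conditions on finitely many real parameters.
By semialgebraic choice, we may assume that $(\mc{A}_\eps,\Pi_\eps)$ is semialgebraic in $\eps$.

For small $w$, the point $x(w)\coloneqq(w,f_0(w),\ldots,f_l(w))$ lies in $\mc{F}_\Theta$.
So, for $u\in(-1,1)^m$ and small $\eps$, we can choose psd matrices $A(u,\eps)\in\mc{A}_\eps$,
semialgebraically in $(u,\eps)$, with
\[
\big\|\Pi_\eps(A(u,\eps))-x\big(w(\eps^4u,\eps^5)\big)\big\|\le\eps^{21}.
\]
Apply Lemma~\ref{lem:limit} to the constant $1$ and the entries of $A(u,\eps)^{1/2}$,
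extended by zero to larger $\eps$. This gives a point $\bar u$.
Put $a=\eps^4\bar u$, $\lambda=\eps^5$, $\theta=\theta(a)$ and $w'=w(a,\lambda)$. Define
\[
\varphi_\eps(w,v)\,\coloneqq\, v_0+\sum_j\theta_jv_j-f_\theta(w')-\nabla f_\theta(w')^T(w-w').
\]
This affine function is nonnegative on $\mc{F}_\Theta$, because $f_\theta$ is convex.
It satisfies $\varphi_\eps(x(w))=D_{f_\theta}(w,w')$.
Its gradient is bounded by a constant $c$, so $\varphi_\eps+c\,\eps^{21}\ge0$ on $\mc{C}_\eps$.
Let $B_\eps\succeq0$ and $\beta_\eps\ge0$ certify this as in \eqref{eq:cert}.
Note that $\eps^4(\bar u+\eps\tau)=a+\lambda\tau$. By \eqref{eq:model}, uniformly for $\|\tau\|\le1$,
\begin{align*}
\tr\big(A(\bar u+\eps\tau,\eps)B_\eps\big)+\beta_\eps
&=D_{f_\theta}\big(w(a+\lambda\tau,\lambda),w'\big)+O(\eps^{21})\\
&=\eps^{20}\big(P(\tau)+O(\eps)\big).
\end{align*}
Since $\tr(AB)=\|A^{1/2}B^{1/2}\|_F^2$, the left side divided by $\eps^{20}$
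is a function $g_\eps$ as in Lemma~\ref{lem:limit}.
So $P$ is SOS, which contradicts Lemma~\ref{lem:cubic}.
\end{proof}

\section{A family of convex quartics}\label{sc:fam}

In this section, we construct a convex family that satisfies \eqref{eq:model}
without using the products $a_ia_j$, $i\ne j$, as parameters.

\subsection{Cancelling the mixed terms}

Define
\[
F(\tau,s)\coloneqq(\|\tau\|^2+s^2)^2+sT(\tau),\qquad
Q(z)\coloneqq2m\|z\|^2-(e^Tz)^2 .
\]
Note that $Q(z)\ge m\|z\|^2$. We write $Q(\cdot,\cdot)$ for the associated bilinear form.
Perturbing a power of the norm to get a convex form that is not SOS is an idea of Blekherman \cite{Ble}.
For $a\in\re^m$, let
\[
G_a(w)\,\coloneqq\,F(u-a,s)+Q(z-2a\circ u+a\circ a).
\]
A double prime denotes the second derivative at $w$ in a direction $(\dot u,\dot z,\dot s)$.
Throughout this section we put
\[
\tau=u-a,\qquad \zeta=\dot z-2a\circ\dot u .
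\]
Let $R=(\|\tau\|^2+s^2)(\|\dot u\|^2+\dot s^2)$.
The second derivative of $(\|\tau\|^2+s^2)^2$ is at least $4R$.
That of $sT(\tau)$ is $6sT(\tau,\dot u,\dot u)+6\dot sT(\tau,\tau,\dot u)$,
whose absolute value is at most
$\|\tau\|\|\dot u\|(|s|\|\dot u\|+|\dot s|\|\tau\|)\le R$. Hence
\begin{equation}\label{eq:Ghess}
G_a''\ \ge\ 3(\|\tau\|^2+s^2)(\|\dot u\|^2+\dot s^2)+2\|\zeta\|^2 .
\end{equation}
At $w(a,\lambda)$, the polynomial $G_a$ equals $\lambda^4$ and its gradient in $(u,z)$ vanishes. So
\begin{equation}\label{eq:Gbreg}
D_{G_a}\big(w(u,\lambda),w(a,\lambda)\big)
=F(\tau,\lambda)-\lambda^4+Q(\tau\circ\tau)=\lambda^4P(\tau/\lambda).
\end{equation}

Next, expand $G_a$ in $a$. The term $4(a^Tu)^2$ from $F$ cancels the term $-4(a^Tu)^2$ from $Q$.
This is the purpose of the variable $z$.
Up to terms that are affine in $w$, we get
\begin{equation}\label{eq:expand}
G_a\ \equiv\ G_0+\sum_ia_iL_i(w)+\sum_ia_i^2\,q_i(u\circ u)+3sT(u,a,a)+2\|a\|^2s^2,
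\end{equation}
where
\begin{align*}
L_i(w)&=-4(\|u\|^2+s^2)u_i-3sT(u,u,e_i)-4u_iQ(z,e_i),\\
q_i(z)&=2e^Tz+8mz_i .
\end{align*}

\subsection{Correcting for the weights}

Let $\Gamma_1,\ldots,\Gamma_m$ be linear forms on $\re^m$.
In Section~\ref{sc:main} they describe how the weights of the atoms vary.
For a constant $C>0$ and $\theta=(a,b,\rho)\in\re^m\times\re^m\times\re$, define
\begin{equation}\label{eq:ftheta}
\begin{aligned}
f_\theta(w)\coloneqq{}& G_0(w)+\sum_ia_iL_i(w)+C\big(\rho\|u\|^2+s^2\big)\\
&+\sum_ib_i\Big(q_i(u\circ u)+\Gamma_i(u)\,q_i(u\circ u-z)\Big).
\end{aligned}
\end{equation}
This polynomial is affine in $\theta$ and quartic in $w$, and it vanishes at $w=0$.

\begin{prop}\label{prop:fam}
Let $\Theta$ be a bounded set. Suppose there is $c>0$ such that every $(a,b,\rho)\in\Theta$ satisfies
\begin{equation}\label{eq:A}
\rho\ge0,\quad \|a\|^2+\|b\|\le c\sqrt\rho,\quad
b_i\big(1+\Gamma_i(a)\big)-a_i^2\ge-c\rho\quad(i\in[m]).
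\end{equation}
If $C$ is large enough, then $f_\theta$ is convex for all $\theta\in\Theta$,
and its Hessian is positive definite everywhere when $\rho>0$.
Suppose also that, for each $a$ near $0$, the set $\Theta$ contains a point $\theta(a)=(a,b,\rho)$ with
\begin{equation}\label{eq:B}
b=a\circ a+O(\|a\|^3),\qquad \rho=O(\|a\|^3).
\end{equation}
Then \eqref{eq:model} holds.
\end{prop}

\begin{proof}
By \eqref{eq:expand}, $f_\theta$ equals $G_a+E+C(\rho\|u\|^2+s^2)$ up to affine terms, where
\[
E=\sum_i\Big((b_i-a_i^2)\,q_i(u\circ u)+b_i\Gamma_i(u)\,q_i(u\circ u-z)\Big)
-3sT(u,a,a)-2\|a\|^2s^2 .
\]
The first derivative of $u\circ u-z$ is $2\tau\circ\dot u-\zeta$,
and $\Gamma_i(u)=\Gamma_i(a)+\Gamma_i(\tau)$. Thus
\begin{align*}
E''={}&2\sum_i\Big(b_i(1+\Gamma_i(a))-a_i^2+b_i\Gamma_i(\tau)\Big)q_i(\dot u\circ\dot u)\\
&+2\sum_ib_i\Gamma_i(\dot u)\,q_i(2\tau\circ\dot u-\zeta)-6\dot s\,T(\dot u,a,a)-4\|a\|^2\dot s^2 .
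\end{align*}
We have $0\le q_i(\dot u\circ\dot u)\le(8m+2)\|\dot u\|^2$.
By \eqref{eq:A} and the arithmetic-geometric mean inequality,
there are $c_1,c_2$, independent of $w$, $\theta$ and the direction, such that
\begin{align*}
E''&\ge-c_1\Big(\rho\|\dot u\|^2+\sqrt\rho\,\|\dot u\|
\big(\|\tau\|\|\dot u\|+\|\zeta\|+|\dot s|\big)+\dot s^2\Big)\\
&\ge-\|\tau\|^2\|\dot u\|^2-\|\zeta\|^2-c_2\big(\rho\|\dot u\|^2+\dot s^2\big).
\end{align*}
For $C\ge c_2+1$, this and \eqref{eq:Ghess} give
\[
f_\theta''\ \ge\ \|\zeta\|^2+\rho\|\dot u\|^2+\dot s^2 ,
\]
which proves the first claim.

For the second claim, note that $w(u,\lambda)$ and $w(a,\lambda)$ have the same coordinate $s$.
So terms that are affine in $(u,z)$ contribute nothing to the divergence between these points.
The term $q_i(u\circ u)$ contributes $q_i(\tau\circ\tau)$.
The term $\Gamma_i(u)q_i(u\circ u-z)$ vanishes at both points,
and it contributes $\Gamma_i(a)q_i(\tau\circ\tau)$.
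By \eqref{eq:Gbreg}, the divergence of $f_\theta$ is exactly
\[
\lambda^4P(\tau/\lambda)+\sum_i\Big(b_i(1+\Gamma_i(a))-a_i^2\Big)q_i(\tau\circ\tau)+C\rho\|\tau\|^2 .
\]
Now \eqref{eq:model} follows from \eqref{eq:B}.
\end{proof}

\section{Robust constraints without semidefinite representations}\label{sc:main}

\subsection{The univariate case}

We first show that expectations of one random variable supply the parameters
required in Proposition~\ref{prop:fam}.

\begin{lemma}\label{lem:mom}
Let $S=[0,1]$ and $m=k+1$. Let $Y$ be a nonempty compact subset of the interior of
$\mathscr{R}_k(S)$, with $y_0=1$ on $Y$.
There are linear forms $\Gamma_i$ and a vector $\phi(\xi)$ of $2m+1$ polynomials of degree
at most $4m$ such that $\Theta=\{\E_\mu[\phi]:\mu\in\mc{M}\}$ is bounded and
satisfies \eqref{eq:A} and \eqref{eq:B}.
\end{lemma}

\begin{proof}
Let $\bar y$ be a point of $Y$ with the largest norm. Then
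\begin{equation}\label{eq:far}
\|y-\bar y\|^2\le2\bar y^T(\bar y-y)\qquad\forall y\in Y .
\end{equation}

We claim that $\bar y=\sum_{i=1}^m\pi_i[\nu_i]_k$ for distinct nodes $\nu_i\in(0,1)$
and weights $\pi_i>0$.
As an interior point, $\bar y$ is a positive combination of finitely many vectors $[\nu]_k$,
with $\nu\in(0,1)$, that span $\re^m$. This remains true when the nodes are moved slightly.
If $\bar y$ lies in the span of $[\nu_1]_k,\ldots,[\nu_k]_k$, then
$\langle\prod_{i\le k}(\xi-\nu_i),\bar y\rangle=0$.
This is a nontrivial polynomial condition on the nodes, since $\bar y_0=1$.
After a generic move, no $k$ of the vectors have $\bar y$ in their span.
Carath\'eodory's theorem then gives the claim.

Let $\ell_1,\ldots,\ell_m$ be the Lagrange polynomials of these nodes.
They have degree $k$, and $\langle\ell_i,\bar y\rangle=\pi_i$.
Put $\omega=\prod_i(\xi-\nu_i)$ and $\phi=(\alpha,\beta,\varrho)$, where
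\[
\alpha_i=\frac{\ell_i^4\,(\xi-\nu_i)}{\pi_i},\qquad
\beta_i=\frac{\ell_i^4\,(\xi-\nu_i)^2}{\pi_i},\qquad
\varrho=\omega^4+2\bar y^T(\bar y-[\xi]_k).
\]
The set $\Theta$ is bounded, since $\mc{M}$ consists of probability measures on $[0,1]$.

Let $\mu\in\mc{M}$, $y=\E_\mu([\xi]_k)$ and $(a,b,\rho)=\E_\mu[\phi]$.
By \eqref{eq:far}, we have $\rho\ge\E_\mu[\omega^4]+\|y-\bar y\|^2$.
Hence, uniformly in $\mu$,
\begin{equation}\label{eq:small}
\|y-\bar y\|\le\sqrt\rho,\qquad
\E_\mu[\omega^2g]=O(\sqrt\rho)\ \text{ for each fixed polynomial } g .
\end{equation}
Since $\omega^2$ divides $\beta_i$, we get $b_i=O(\sqrt\rho)$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
a_i^2\le b_i\,\E_\mu[\ell_i^4]/\pi_i ,
\end{equation}
so $a_i^2=O(\sqrt\rho)$ as well.
The polynomial $(\ell_i^4-\ell_i)/\pi_i$ vanishes at all nodes.
So does each $\alpha_j$, and $\nu_j$ is its only simple zero.
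Hence there is a linear form $\Gamma_i$ such that $\omega^2$ divides
$(\ell_i^4-\ell_i)/\pi_i-\Gamma_i(\alpha)$. By \eqref{eq:small},
\[
\E_\mu[\ell_i^4]/\pi_i=\langle\ell_i,y\rangle/\pi_i+\Gamma_i(a)+O(\sqrt\rho)
=1+\Gamma_i(a)+O(\sqrt\rho).
\]
Substituting this into \eqref{eq:CS} and using $b_i=O(\sqrt\rho)$, we obtain \eqref{eq:A}.

Finally, move the nodes to $\nu_i+\delta_i$ for a small $\delta\in\re^m$.
The weights that reproduce $\bar y$ are smooth in $\delta$ and stay positive.
They define a measure in $\mc{M}$, for which
\[
a_i=\delta_i+O(\|\delta\|^2),\qquad b_i=\delta_i^2+O(\|\delta\|^3),\qquad\rho=O(\|\delta\|^4).
\]
The map $\delta\mapsto a$ is a local diffeomorphism at $0$, so \eqref{eq:B} holds.
\end{proof}

The following is our main result. Let $k_0=m_0-1$, where $m_0$ is the absolute constant
in Lemma~\ref{lem:cubic}.

\begin{theorem}\label{thm:main}
Let $S=[0,1]$ and $k\ge k_0$. Let $Y$ be a nonempty compact semialgebraic subset of the interior
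of $\mathscr{R}_k(S)$, with $y_0=1$ on $Y$, and let $\mc{M}$ be as in \eqref{eq:M}.
Then there is a polynomial $h(x,\xi)$, of degree four in $x\in\re^{4k+7}$
and of degree at most $4k+4$ in $\xi$, with the following properties.
\begin{enumerate}
\item[(i)] For every $\mu\in\mc{M}$, the polynomial $\E_\mu[h(x,\xi)]$ is concave on the whole space.
Moreover, $h(x^\circ,\xi)\equiv\frac12$ for a point $x^\circ$ of norm $\frac12$.
\item[(ii)] For every finite subset $\mc{M}'\subseteq\mc{M}$, the set $\mc{F}(h,\mc{M}')$
is a spectrahedral shadow.
\item[(iii)] The set $\mc{F}(h,\mc{M})$ is not a spectrahedral shadow.
It is not a Hausdorff limit of shadows of bounded size.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=k+1$. Take $\phi$, $\Gamma_i$ and $\Theta$ from Lemma~\ref{lem:mom}.
The set $\Theta$ is semialgebraic, since it is a linear image of the set of vectors in
$\mathscr{R}_{4m}(S)$ whose truncation lies in $Y$.
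Write \eqref{eq:ftheta} as $f_\theta=f_0+\sum_j\theta_jf_j$, with $C$ as in Proposition~\ref{prop:fam}.
For $x=(w,v)\in\re^{2m+1}\times\re^{2m+2}$, define
\begin{equation}\label{eq:h}
h(x,\xi)\,\coloneqq\,v_0-f_0(w)+\sum_{j=1}^{2m+1}\phi_j(\xi)\big(v_j-f_j(w)\big).
\end{equation}
For $\theta=\E_\mu[\phi]$, we have $\E_\mu[h(x,\xi)]=v_0+\sum_j\theta_jv_j-f_\theta(w)$.
This is concave by Proposition~\ref{prop:fam}.
Let $x^\circ$ have $v_0=\frac12$ and all other entries zero. This proves (i).
Since $\mc{F}(h,\mc{M})=\mc{F}_\Theta$, part (iii) follows from
Propositions~\ref{prop:obs} and~\ref{prop:fam}.

For (ii), it is enough to show that
\[
\mc{E}_\theta=\{(w,t):\ \|w\|\le1,\ f_\theta(w)\le t\le t_0\}
\]
is a shadow for each $\theta\in\Theta$ and large $t_0$.
Indeed, $\mc{F}(h,\mc{M}')$ is the intersection of the unit ball with finitely many
linear preimages of such sets.
If $\rho>0$, then $\nabla^2f_\theta$ is positive definite everywhere,
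and the theorem of Helton and Nie applies to $\mc{E}_\theta$.
If $\rho=0$, then $\theta=0$ by \eqref{eq:A}, and $f_\theta=F(u,s)+Q(z)+Cs^2$.
By the estimate preceding \eqref{eq:Ghess}, the form $F$ has a positive definite Hessian
away from the origin. So $\{F\le1\}$ is compact, and it is a shadow by the same theorem.
The cone over it, namely $\{(u,s,r):F(u,s)^{1/4}\le r\}$, is also a shadow.
The inequality $f_\theta(w)\le t$ holds if and only if some point $(u,s,r)$ of this cone satisfies
$r^4+Q(z)+Cs^2\le t$. The last condition is second-order cone representable.
\end{proof}

We make two remarks about Theorem~\ref{thm:main}.

\begin{itemize}
\item The degree four in $x$ is the least possible when $Y$ is a shadow, such as a point or a box.
A concave polynomial of degree at most three is quadratic, hence SOS-concave.
The relaxation in \cite[Theorem~3.2]{NZ} is then a semidefinite representation.

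\item For such $Y$, membership of a given point in $\mc{F}(h,\mc{M})$ is decided by a univariate
moment problem, which is one semidefinite program.
Its objective depends nonlinearly on $x$, and the theorem shows that no lifting removes this nonlinearity.
\end{itemize}

\begin{example}
The theorem applies to the distributions on $[0,1]$ that share their first $k$ moments
with the uniform distribution, i.e., to $Y=\{(1,\frac12,\ldots,\frac1{k+1})\}$.
It also applies to boxes $Y=\{y: y_0=1,\ l_j\le y_j\le u_j\}$, of the type used in
\cite[Section~5]{NZ}. Any sufficiently small box around the moments of a sample with
at least $k+1$ distinct values lies in the interior of $\mathscr{R}_k([0,1])$.
\end{example}

\begin{cor}\label{cor:size}
Let $\mc{M}$ and $h$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] No semidefinite relaxation, with constraints independent of the objective,
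gives the optimal value of \eqref{eq:DRO} for all linear $f$.
This covers Moment-SOS relaxations of any fixed order.
\item[(ii)] For $\kappa>0$, let $h_\kappa=h-\kappa\|x\|^2$, so that every $\E_\mu[h_\kappa(x,\xi)]$
is strongly concave. For each $r$, the set $\mc{F}(h_\kappa,\mc{M})$ is not a shadow of size $r$
when $\kappa$ is small enough.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The projection of such a relaxation would have the same support function as $\mc{F}(h,\mc{M})$.
Its Hausdorff distance from $\mc{F}(h,\mc{M})$ would be zero, contrary to Theorem~\ref{thm:main}(iii).

(ii) We have $\mc{F}(h_\kappa,\mc{M})\subseteq\mc{F}(h,\mc{M})$.
If $x\in\mc{F}(h,\mc{M})$ and $\kappa\le\frac12$, then concavity gives
$(1-2\kappa)x+2\kappa x^\circ\in\mc{F}(h_\kappa,\mc{M})$.
So these sets converge to $\mc{F}(h,\mc{M})$ as $\kappa\to0$, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

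\subsection{The multivariate case}

With several random variables, concavity can be required at each point of $S$.
We consider two cases. In the first, only marginal moments enter the constraint.
In the second, only moments of degree at most two do.
The relevant moment cone is semidefinite representable in the first case,
and also in the second when $S$ is a ball.

\begin{theorem}\label{thm:multi}
Let $p\ge m_0$, and let $\mc{M}$ be the set of all compactly supported probability measures on
$S\subseteq\re^p$. In each case below there is a polynomial $h(x,\xi)$, quartic in $x$ and concave in $x$
for every $\xi\in S$, such that $\mc{F}(h,\mc{M})$ is not a Hausdorff limit of shadows of bounded size.
\begin{enumerate}
\item[(i)] $S=[-1,1]^p$, and $h=\sum_ih_i(x,\xi_i)$ has degree at most four in $\xi$.
\item[(ii)] $S$ is any semialgebraic neighborhood of the origin, and $h$ is quadratic in $\xi$.
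\end{enumerate}
In particular, there is a symmetric quartic matrix polynomial $H(x)$, with $\eta^TH(x)\eta$ concave
for every vector $\eta$, such that $\{x:\|x\|\le1,\ H(x)\succeq0\}$ is not a shadow.
\end{theorem}

\begin{proof}
Let $m=p$. For (i), take $\phi(\xi)=(\xi,\ \xi\circ\xi,\ \sum_i\xi_i^4)$ and $\Gamma_i=0$.
The set $\Theta=\phi(S)$ satisfies \eqref{eq:A} and \eqref{eq:B}.
Define $h$ by \eqref{eq:h}. Then $\mc{F}(h,\mc{M})=\mc{F}_\Theta$,
and Propositions~\ref{prop:obs} and~\ref{prop:fam} apply.

For (ii), write the right side of \eqref{eq:expand} as $[a]_1^TW(w)[a]_1$,
where $W$ is a symmetric matrix polynomial with $W(0)=0$.
This family is affine in the monomials of $a$ of degree one and two.
It is convex in $w$ for all $a$ by \eqref{eq:Ghess}, and it satisfies \eqref{eq:model} by \eqref{eq:Gbreg}.
Let $V$ be the symmetric matrix such that $[\xi]_1^TV[\xi]_1$ has the coefficient vector $v$.
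Put $H(x)=V-W(w)$ and $h=[\xi]_1^TH(x)[\xi]_1$, and apply Proposition~\ref{prop:obs}.
The multiples of the vectors $[\xi]_1$ are dense in $\re^{p+1}$.
So $\eta^TH(x)\eta$ is concave for all $\eta$, and for $S=\re^p$ the robust constraint reads $H(x)\succeq0$.
\end{proof}

Thus matrix concavity alone is not enough for the representations in \cite{NiePMI}.

\section{Conclusions and discussions}\label{sc:con}

We have shown that concavity cannot replace SOS-concavity in the semidefinite reformulation
of polynomial DRO. This is so for one random variable on an interval with prescribed moments,
and already for quartic constraints.
In our examples the moment cone is semidefinite representable,
and so is the constraint of each single distribution.
Representability is lost only when all the distributions are imposed together.

Two cases are not settled here.
First, the constant $k_0$ comes from a probabilistic argument, and we have not estimated it.
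We do not know whether the conclusion holds when only the mean and the variance are prescribed.
Second, Theorem~\ref{thm:main} assumes concavity of the expectations,
which matches the hypothesis of \cite{NZ}.
We do not know whether a counterexample exists with one random variable
and with $h(x,\xi)$ concave in $x$ for each $\xi\in[0,1]$.
Our construction needs many independently moving atoms, so it does not reach either case.

\end{document}
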